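# Exact Rank Bounds for Nuclear Norm Regression via Blaschke Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly how large the rank can be in nuclear norm regularized multivariate regression. Suppose the true coefficient matrix has rank $r$, the design has condition number at most $\kappa$, and the noise level is at most a fraction $\theta<1$ of the regularization parameter. Then the largest possible rank of the estimator is
$$r\left\lceil \frac{\mu(\kappa^{-2})}{2\mu(\theta)}\right\rceil,$$
where $\mu$ is the Grötzsch modulus. This grows like $r\log\kappa$, whereas restricted eigenvalue arguments give order $r\kappa^2$, an order that the Lasso attains. Under the nondegeneracy assumption of Hsieh and Olsen, the same formula bounds every iterate of their active subspace method in terms of the final rank. We also find all the ranks compatible with a given cross-covariance matrix, and we show that the largest overshoot of the rank along the regularization path is a factor $\Theta(\log^2\kappa)$.

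## 1. Introduction

We study the regression problem
$$X_\lambda=\underset{X\in\mathbb R^{m\times n}}{\operatorname{argmin}}\;F(X),\qquad F(X)=\frac12\|AX-B\|_F^2+\lambda\|X\|_*,\tag{1}$$
with a nonzero design $A\in\mathbb R^{l\times m}$, responses $B\in\mathbb R^{l\times n}$ and $\lambda>0$ (Yuan et al., 2007). Throughout, $\kappa>1$ is an upper bound on the ratio of the largest to the smallest nonzero singular value of $A$. The design may be rank deficient.

The penalty is useful only if the rank is small. For estimation this concerns the solution, and for computation it concerns every iterate. Hsieh & Olsen (2014) solve nuclear norm problems by repeatedly optimizing over an *active subspace*. On a matrix completion dataset they observed that the intermediate ranks stay close to the final one. They also applied the method to (1), but their analysis does not bound these ranks.

The available theory is local, asymptotic, or polynomial in $\kappa$. Proximal gradient steps have low rank near a nondegenerate solution (Garber, 2019). For linearly convergent Frank–Wolfe methods, the rank bound grows with the number of iterations (Allen-Zhu et al., 2017; Garber, 2026). Rank consistency is understood in the large sample limit (Bach, 2008), but the estimator tends to select too large a rank when it is tuned for prediction (Bunea et al., 2011). The restricted eigenvalue argument, which goes back to the Lasso (Bickel et al., 2009), bounds this excess by a factor of order $\kappa^2$. With correlated features that bound can easily exceed the dimension. We therefore ask: *how large can the active subspace really be?*

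In this paper we answer the question for (1). Assume that
$$\sigma_{r+1}(A^\top B)\le\theta\lambda\quad\text{for an integer } r\ge1\text{ and some }0<\theta<1.\tag{2}$$
We show that optimizing over any subspaces, with columns in the range of $A^\top$, yields rank at most $r\,d(\theta,\kappa)$. The integer $d(\theta,\kappa)$ is explicit and logarithmic in both $\kappa$ and $1/(1-\theta)$. The bound is attained for every $r$, $\theta$ and $\kappa$.

**Applications.** Condition (2) arises in three ways. Here $\|\cdot\|$ is the spectral norm.

- **Estimation.** If $B=AX^\circ+E$ with $\operatorname{rank}X^\circ\le r$ and $\|A^\top E\|\le\theta\lambda$, then (2) holds. For the customary choice $\theta=1/2$ (Negahban & Wainwright, 2011) we obtain $\operatorname{rank}X_\lambda\le r\lceil\frac12\log(2\kappa)\rceil$. When $A^\top A$ has condition number $10^6$, this is $4r$.
- **Active subspace selection.** If $X_\lambda$ has rank $r\geq 1$ and is nondegenerate, then (2) holds for some $\theta<1$. All iterates are then controlled by the final rank.
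- **Regularization paths.** If the solution at a smaller parameter $\theta\lambda$ has rank $r$, then (2) holds at $\lambda$.

## 2. Background Material

Write $H=A^\top A$, $C=A^\top B$ and $G(X)=C-HX$, so that $G$ is the negative gradient of the loss. Singular values are listed in decreasing order and padded with zeros. The operator $S_\tau$ replaces each singular value $\sigma$ by $\max(\sigma-\tau,0)$. Logarithms are natural.

A matrix $X$ minimizes $F$ exactly when $\|G(X)\|\le\lambda$ and $\langle G(X),X\rangle=\lambda\|X\|_*$. If $X=U\Sigma V^\top$ is a reduced SVD, this is equivalent to
$$G(X)=\lambda UV^\top+G_\perp,\qquad U^\top G_\perp=0,\quad G_\perp V=0,\quad\|G_\perp\|\le\lambda\tag{3}$$
(Watson, 1992). The columns of a minimizer therefore lie in the range of $A^\top$. The loss is strictly convex on such matrices, so $X_\lambda$ is unique.

We call $X_\lambda$ *nondegenerate* if $\|G_\perp\|<\lambda$. This is assumption (13) of Hsieh & Olsen (2014). Since $C=(HU\Sigma+\lambda U)V^\top+G_\perp$, we have
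$$\sigma_{r+1}(C)\le\|G_\perp\|\le\lambda\qquad\text{for }r=\operatorname{rank}X_\lambda.\tag{4}$$
This justifies the last two applications above.

We call $X=U\Sigma V^\top$ **subspace optimal** if its columns lie in the range of $A^\top$ and $U^\top G(X)V=\lambda I$. The equation can be written
$$U^\top CV=\lambda I+M\Sigma,\qquad M=U^\top HU\succ0.\tag{5}$$
The solution $X_\lambda$ is subspace optimal. More generally, let $U_A,V_A$ have orthonormal columns, with those of $U_A$ in the range of $A^\top$. Applying (3) to the reduced problem shows that the minimizer of $F$ over the matrices $U_ASV_A^\top$ is subspace optimal.

Let $\mathcal K(x)=\int_0^{\pi/2}(1-x^2\sin^2t)^{-1/2}dt$. The *Grötzsch modulus*
$$\mu(x)=\frac\pi2\,\frac{\mathcal K(\sqrt{1-x^2})}{\mathcal K(x)}$$
decreases continuously and strictly from $\infty$ to $\mu(1)=0$. For $0<x<1$ it satisfies
$$\mu(x)<\log\frac4x,\qquad\mu(x)\,\mu\big(\sqrt{1-x^2}\big)=\frac{\pi^2}4,\qquad\mu(x^2)=2\mu\Big(\frac{2x}{1+x^2}\Big)\tag{6}$$
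(Anderson et al., 1997, Chapter 5).

A *real Blaschke product* of degree $d$ will mean a function $b(x)=\prod_{j=1}^d\frac{x-a_j}{1-a_jx}$ with all $a_j\in(-1,1)$. We use one classical result, which originates with Zolotarev.

**Lemma 1** (Chebyshev–Blaschke products; see Ng & Tsang, 2015). *For $0<\theta<1$ and $d\ge0$, define $\rho_d(\theta)\in(0,1]$ by $\mu(\rho_d(\theta)^2)=2d\,\mu(\theta)$. There is a real Blaschke product $b$ of degree $d$ with $|b|\le\rho_d(\theta)$ on $[0,\theta]$ that takes the values $\pm\rho_d(\theta)$ alternately at $d+1$ points of this interval.*

The result is usually stated on $[-a,a]$, where the extremal value $\rho$ satisfies $\mu(\rho^2)=d\,\mu(a^2)$. For $\theta=2a/(1+a^2)$, the map $x\mapsto(x-a)/(1-ax)$ takes $[0,\theta]$ onto $[-a,a]$, and (6) gives the form above.

## 3. Our Main Result

Define
$$d(\theta,\kappa)=\left\lceil\frac{\mu(\kappa^{-2})}{2\mu(\theta)}\right\rceil=\min\{d:\rho_d(\theta)\le1/\kappa\}.\tag{7}$$

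**Theorem 1** (Rank Bound). *If (2) holds, then every subspace optimal matrix, including $X_\lambda$, has rank at most $r\,d(\theta,\kappa)$.*

**Theorem 2** (Attainment). *Fix any $r\ge1$, $\theta\in(0,1)$ and $\kappa>1$. Each of the following occurs for some invertible design of condition number at most $\kappa$.*

*(a) We have $B=AX^\circ+E$ with $\operatorname{rank}X^\circ=r$ and $\|A^\top E\|\le\theta\lambda$, and $\operatorname{rank}X_\lambda=r\,d(\theta,\kappa)$.*

*(b) The solution has rank $r$ and $\|G_\perp\|\le\theta\lambda$, and some subspace optimal matrix has rank $r\,d(\theta,\kappa)$.*

The proofs are in Appendices 6.1 and 6.2. By (6),
$$d(\theta,\kappa)\le\left\lceil\frac{\log(2\kappa)}{\mu(\theta)}\right\rceil\le\left\lceil\frac2{\pi^2}\,\log(2\kappa)\,\log\frac{16}{1-\theta^2}\right\rceil .$$
Also, $d(\theta,\kappa)=1$ exactly when $\theta\le2\kappa/(1+\kappa^2)$. This is therefore the precise noise level up to which the estimator can never exceed the true rank.

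**Relationship to the Lasso.** Theorem 1 has no analogue for the $\ell_1$ penalty. On $\mathbb R^{1+p}$, consider the loss $\frac12(x-e_0)^\top H_0(x-e_0)$ with
$$H_0=\begin{bmatrix}1&2\cdot\mathbf 1^\top\\2\cdot\mathbf 1&4\cdot\mathbf 1\mathbf 1^\top+pI\end{bmatrix}.$$
The truth is 1-sparse, there is no noise, and $H_0$ has condition number at most $36p$. Let $0<\lambda<1$. If $x_1,\dots,x_p$ all vanished at the Lasso solution, their partial derivatives would have size $2\lambda$, which is impossible. By symmetry and uniqueness, all $p$ are nonzero.

So the Lasso can select $\kappa^2/36$ false variables. Placing this loss on the diagonal of a matrix, with squared loss off the diagonal, gives the same behavior for the nuclear norm. Theorem 1 therefore cannot follow from the conditioning of the Hessian alone.

### 3.1. Step 1: Bounding the rank

Equation (5) describes one matrix in two ways. Its right side has real eigenvalues above $\lambda$, because $M\Sigma$ is a product of positive definite matrices. Its left side has all but $r$ singular values at most $\theta\lambda$. The next lemma limits the size of such a matrix.

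**Lemma 2.** *Let $K=WSW^{-1}$ be a real $p\times p$ matrix, where $S\succ I$ is symmetric and $\|W\|\|W^{-1}\|\le\kappa$. If $\sigma_{r+1}(K)\le\theta$ with $0<\theta<1$, then $p\le r\,d(\theta,\kappa)$.*

The proof uses a rational function that separates the disk of radius $\theta$ from the ray $[1,\infty)$. A rational function of degree $d$ turns a perturbation of rank $r$ into one of rank at most $dr$. We take this principle from work on matrices with displacement structure (Penzl, 2000; Beckermann & Townsend, 2017).

The argument tolerates inexact optimization. If we only know that $\|U^\top G(X)V-\lambda I\|\le\xi\lambda$ with $\theta+\xi<1$, then $\sigma_{r+1}(I+M\Sigma/\lambda)\le\theta+\xi$. The rank is then at most $r\,d(\theta+\xi,\kappa)$.

### 3.2. Step 2: Attaining the bound

For Theorem 2 we take $A^\top A$ to be a diagonal scaling of the Cauchy matrix $[1/(1-x_ix_j)]$, with the $x_i$ at the alternation points from Lemma 1. Such matrices are known to be exponentially ill conditioned (Fasino & Olshevsky, 2001). We choose the scaling so that the matrix is orthogonally similar to its inverse. Pick's inequality then bounds its condition number by exactly the quantity that appears in Step 1.

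### 3.3. Removing the condition number

When $AA^\top$ and $BB^\top$ commute, Hsieh & Olsen (2014) give the closed form $X_\lambda=H^\dagger S_\lambda(C)$. The rank is then the number of singular values of $C$ above $\lambda$. For general designs, Shang & Kong (2019) derive rank bounds from the dual problem. The following theorem says exactly what $C$ alone reveals.

**Theorem 3** (All Possible Ranks). *Fix $C\in\mathbb R^{m\times n}$ and $\lambda>0$. Put*
$$r_-=\#\{i:\sigma_i(C)>\lambda\},\qquad r_+=\max\big(\{0\}\cup\{p\ge1:\sigma_1(C)\cdots\sigma_p(C)>\lambda^p\}\big).$$
*As $(A,B)$ ranges over all data with $A^\top B=C$, the rank of $X_\lambda$ takes exactly the values $r_-,\dots,r_+$. For all such data, every subspace optimal matrix has rank at most $r_+$.*

The proof, in Appendix 6.3, uses the product inequalities of Weyl (1949) and their converse by Horn (1954). If (2) holds and $\|C\|>\lambda$, we obtain a bound that is valid for every design:
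$$\operatorname{rank}X\le r\left(1+\frac{\log(\|C\|/\lambda)}{\log(1/\theta)}\right).$$

### 3.4. Removing the gap

For $\lambda'>\lambda$, Theorem 1 and (4) give
$$\operatorname{rank}X_{\lambda'}\le d(\lambda/\lambda',\kappa)\operatorname{rank}X_\lambda .$$
The factor diverges as $\lambda'\downarrow\lambda$, but the true overshoot stays bounded.

**Theorem 4** (Maximum Rank on the Path). *For all data and all $\lambda'>\lambda>0$,*
$$\operatorname{rank}X_{\lambda'}\le2\lceil\log^2(2\kappa)\rceil\operatorname{rank}X_\lambda.$$
*Conversely, for all integers $r,s\ge1$ there are data with $\kappa\le e^{20s}$ and parameters $\lambda'>\lambda$ such that $\operatorname{rank}X_\lambda=r$ and $\operatorname{rank}X_{\lambda'}=rs^2$.*

The two parts are proved in Appendices 6.4 and 6.5.

## 4. Convergence Analysis

Algorithm 1 is the method of Hsieh & Olsen (2014), with exact inner steps and step size $1/L$, where $L=\|A\|^2$. It has no rank cap and no truncation step.

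> **Algorithm 1: Active subspace selection**
>
> Set $X_0=0$. For $t=0,1,\dots$:
> 1. Compute $Y_t=S_{\lambda/L}\big(X_t+G(X_t)/L\big)$.
> 2. Let $U_A$ be an orthonormal basis for the sum of the column spaces of $X_t$ and $Y_t$. Define $V_A$ likewise from their row spaces.
> 3. Let $X_{t+1}$ minimize $F$ over the matrices $U_ASV_A^\top$.

**Theorem 5.** *Assume (2) and put $d=d(\theta,\kappa)$. For every $t$, we have $\operatorname{rank}X_t\le rd$, the bases $U_A,V_A$ have at most $(2d+1)r$ columns, and*
$$F(X_t)-F(X_\lambda)\le(1-\kappa^{-2})^t\big(F(0)-F(X_\lambda)\big).$$

The proof is in Appendix 6.6. The rate is the usual one for proximal gradient descent. What is new is that the iterates and bases occupy only $O((m+n)rd)$ memory from the first step onward. For a nonzero, nondegenerate solution, (4) lets us take $r$ to be the final rank. The bound on $\operatorname{rank}X_t$ does not depend on how the subspaces are chosen, provided $U_A$ lies in the range of $A^\top$. It therefore also covers approximate SVDs and fully corrective greedy methods.

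There is a consequence for the non-convex formulation used by alternating least squares.

**Corollary 1.** *Assume (2) and let $k>\min\{r\,d(\theta,\kappa),\,r_+\}$. Then $PQ^\top=X_\lambda$ at every second-order stationary point of*
$$\tfrac12\|APQ^\top-B\|_F^2+\tfrac\lambda2\big(\|P\|_F^2+\|Q\|_F^2\big),\qquad P\in\mathbb R^{m\times k},\ Q\in\mathbb R^{n\times k}.$$

Our bounds make every stationary point rank deficient, after which the argument is known (Burer & Monteiro, 2003; Ciliberto et al., 2017). See Appendix 6.6. For general losses with Hessian condition number $\kappa^2$ and no gap assumption, the sharp width requirement in high dimension grows like $r\kappa^4$ (Ouyang et al., 2025).

## 5. Numerical Values

Table 1 evaluates (7). By Theorem 2, each entry is a true worst case.

*Table 1: The factor $d(\theta,\kappa)$ by which the rank can exceed $r$.*

| $\kappa$ | Condition number of $A^\top A$ | $\theta=0.5$ | $\theta=0.9$ | $\theta=0.99$ |
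|---|---|---|---|---|
| $10$ | $10^2$ | 2 | 3 | 5 |
| $10^3$ | $10^6$ | 4 | 7 | 11 |
| $10^6$ | $10^{12}$ | 8 | 13 | 20 |

The results have two limits. First, they rely on (5), which needs the squared loss and a design shared by all responses. They do not cover matrix completion. Second, Theorem 2(b) exhibits a subspace optimal matrix of maximal rank, but we do not claim that Algorithm 1 visits it. On the data of Theorem 2(a), Algorithm 1 does reach rank $rd$, because it converges to a matrix of that rank.

## 6. Appendix

### 6.1. Proof of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Let $d=d(\theta,\kappa)$. Divide $K$ and $S$ by the smallest eigenvalue of $S$, which exceeds one. After this rescaling, $S\succeq I$ and $\sigma_{r+1}(K)\le t$ for some $0<t<\theta$. Since $\rho_d$ is strictly increasing, $\kappa\rho_d(t)<1$. The SVD gives a matrix $T$ with
$$\|T\|\le t,\qquad\operatorname{rank}(K-T)\le r.$$

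Let $b$ be the degree $d$ product from Lemma 1 for the interval $[0,t]$, with zeros $a_1,\dots,a_d$. Define
$$\Phi_j=(tI-a_jT)^{-1}(T-ta_jI),\qquad\Psi_j=(tI-a_jK)(K-ta_jI)^{-1}.$$
The inverses exist because $|a_j|<1$, $\|T\|\le t$, and the eigenvalues of $K$ are at least one.

We first bound norms. For every real vector $y$,
$$\|(T-ta_jI)y\|^2-\|(tI-a_jT)y\|^2=(1-a_j^2)\big(\|Ty\|^2-t^2\|y\|^2\big)\le0.$$
The two factors of $\Phi_j$ commute, so $\|\Phi_j\|\le1$. Moreover,
$$\Psi_d\cdots\Psi_1=b(tK^{-1})=W\,b(tS^{-1})\,W^{-1},$$
and $tS^{-1}$ is symmetric with spectrum in $(0,t]$. Hence the matrix
$$Z=\Phi_1\cdots\Phi_d\,\Psi_d\cdots\Psi_1$$
has norm at most $\kappa\rho_d(t)<1$. In particular, $Z-I$ has rank $p$.

We next bound ranks. Expanding the products gives
$$(T-ta_jI)(tI-a_jK)-(tI-a_jT)(K-ta_jI)=t(1-a_j^2)(T-K).$$
Multiplying by $(tI-a_jT)^{-1}$ on the left and $(K-ta_jI)^{-1}$ on the right shows that $\operatorname{rank}(\Phi_j\Psi_j-I)\le r$. The telescoping sum
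$$Z-I=\sum_{j=1}^d\Phi_1\cdots\Phi_{j-1}(\Phi_j\Psi_j-I)\Psi_{j-1}\cdots\Psi_1$$
therefore has rank at most $dr$. Thus $p\le dr$. □

*Proof of Theorem 1.* Let $X$ be subspace optimal of rank $p\ge1$, and put $K=U^\top CV/\lambda$. By (2), $\sigma_{r+1}(K)\le\theta$. By (5),
$$K=M^{1/2}\big(I+\lambda^{-1}M^{1/2}\Sigma M^{1/2}\big)M^{-1/2}.$$
The columns of $U$ lie in the range of $A^\top$, so $M^{1/2}$ has condition number at most $\kappa$. Apply Lemma 2. □

### 6.2. Proof of Theorem 2

*Proof.* Replacing $A,B$ by $A\otimes I_r,B\otimes I_r$ preserves spectral norms, condition numbers and the optimality conditions, and multiplies ranks by $r$. So we may take $r=1$. We set $\lambda=1$ and $p=d(\theta,\kappa)$.

**The nodes.** By (7), $\rho_{p-1}(\theta)>1/\kappa$. Choose $0<\theta_1<t<\theta$ such that $\rho:=\rho_{p-1}(\theta_1)>1/\kappa$. Take the $p$ alternation points from Lemma 1 on $[0,\theta_1]$, and move them by $x\mapsto(x+a)/(1+ax)$ for a small $a>0$. Composing the Blaschke product with the inverse map, we obtain points
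$$0<x_1<\dots<x_p<t$$
and a real Blaschke product $b$ whose values $b(x_i)$ alternate between $\rho$ and $-\rho$.

Let $P=[1/(1-x_ix_j)]$, which is positive definite, and let $J=\operatorname{diag}((-1)^i)$. Pick's inequality states that for an analytic function $b$ bounded by one on the unit disk, the matrix $[(1-b(x_i)\overline{b(x_j)})/(1-x_i\overline{x_j})]$ is positive semidefinite. Here it reads
$$P\succeq\rho^2JPJ.\tag{8}$$

**The scaling.** We recall the classical inverse of a Cauchy matrix. Let $q(z)=\prod_{j=1}^p\frac{z-x_j}{1-x_jz}$ and $c_j=1/q'(x_j)$. The real numbers $c_j$ alternate in sign. The residue theorem and the substitution $z=1/w$, for which $q(1/w)=1/q(w)$, give
$$\sum_j\frac{c_j}{(1-x_ix_j)(1-x_jx_k)}=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{dz}{q(z)(1-x_iz)(1-x_kz)}=\frac1{2\pi\mathrm i}\oint_{|w|=1}\frac{q(w)\,dw}{(w-x_i)(w-x_k)}.$$
The last expression is $0$ if $i\ne k$ and $1/c_i$ if $i=k$. Hence $P^{-1}=\operatorname{diag}(c)\,P\operatorname{diag}(c)$.

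Put $w_i=|c_i|^{1/2}$ and $\Gamma=\operatorname{diag}(w)\,P\operatorname{diag}(w)$. Then $\Gamma^{-1}=J\Gamma J$. Inequality (8) becomes $\Gamma\succeq\rho^2\Gamma^{-1}$, so $\Gamma\succeq\rho I$. Conjugating by $J$ gives $\Gamma^{-1}\succeq\rho I$ as well. Therefore
$$\rho I\preceq\Gamma\preceq\rho^{-1}I.\tag{9}$$

**Part (a).** Let $\Xi=\operatorname{diag}(x_i)$ and define
$$A=\Gamma^{1/2},\qquad K=tA\Xi^{-1}A^{-1},\qquad B=A^{-1}K,\qquad \bar X=A^{-1}(t\Xi^{-1}-I)A^{-1}.$$
By (9), $A$ has condition number at most $1/\rho<\kappa$. We have $\bar X\succ0$ and $G(\bar X)=K-A^2\bar X=I$. So $\bar X$ is the solution, and it has rank $p$.

Since $\Gamma-\Xi\Gamma\Xi=ww^\top$, the matrix $N=A\Xi A^{-1}$ satisfies
$$I-N^\top N=A^{-1}ww^\top A^{-1}.$$
Thus $N$ has $p-1$ singular values equal to one, and its remaining singular value is smaller. It follows that $K=tN^{-1}$ has $\sigma_2(K)\le t$. Write $K=gh^\top+T$ with $g\ne0$, $\|h\|=1$ and $\|T\|\le t$. Then $X^\circ=\Gamma^{-1}gh^\top$ and $E=A^{-1}T$ have the required properties.

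**Part (b).** We add one row and one column. For small $\epsilon>0$, set
$$H=\begin{bmatrix}\Gamma&\epsilon g\\\epsilon g^\top&1\end{bmatrix},\quad u=\begin{bmatrix}0\\1\end{bmatrix},\quad v=\begin{bmatrix}\epsilon h\\\sqrt{1-\epsilon^2}\end{bmatrix},\quad G_\perp=\begin{bmatrix}T&-\epsilon Th/\sqrt{1-\epsilon^2}\\0&0\end{bmatrix}.$$
By (9), for small enough $\epsilon$ the matrix $H$ is positive definite with condition number below $\kappa^2$, and $\|G_\perp\|\le\theta$. Also $u^\top G_\perp=0$ and $G_\perp v=0$. Take
$$C=\epsilon^{-2}Huv^\top+uv^\top+G_\perp,\qquad A=H^{1/2},\qquad B=A^{-1}C.$$
By (3), the solution is the rank one matrix $\epsilon^{-2}uv^\top$. The leading $p\times p$ blocks of $H$ and $C$ are $\Gamma$ and $gh^\top+T=K$. Hence $\operatorname{diag}(\bar X,0)$ is subspace optimal, and it has rank $p$. □

### 6.3. Proof of Theorem 3

*Proof.* The bound $\operatorname{rank}X_\lambda\ge r_-$ is (4). If $X$ is subspace optimal of rank $p\ge1$, then $M\Sigma$ has positive eigenvalues. By (5),
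$$\lambda^p<\det(U^\top CV)\le\sigma_1(C)\cdots\sigma_p(C),$$
so $p\le r_+$.

Now fix $p$ with $r_-\le p\le r_+$. If $p=0$, then $\|C\|\le\lambda$ and the solution is zero. Otherwise let $s_i=\sigma_i(C)$, and let $g$ be the geometric mean of $s_1,\dots,s_p$. These means do not increase with $p$, so $g>\lambda$.

We use Horn's theorem in the following form (Horn, 1954; Horn & Johnson, 1991, Section 3.6). Suppose $e_1\ge\dots\ge e_p>0$ satisfy $e_1\cdots e_j\le s_1\cdots s_j$ for all $j$, with equality at $j=p$. Then some real matrix has eigenvalues $e_i$ and singular values $s_1,\dots,s_p$.

If $s_1,\dots,s_p$ are not all equal, then $g^j<s_1\cdots s_j$ for $1\le j<p$. We can therefore choose distinct $e_i>\lambda$ near $g$ with product $g^p$, and let $K$ be the matrix from Horn's theorem. If they are all equal, let $K=gI$. In both cases $K=\lambda I+W\Lambda W^{-1}$ with $W$ real and $\Lambda$ positive diagonal.

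There are orthogonal $O_1,O_2$ with $C=O_1\operatorname{diag}(K,C_2)O_2^\top$, and $\|C_2\|\le\lambda$ because $p\ge r_-$. Put
$$H=O_1\operatorname{diag}(WW^\top,I)O_1^\top,\qquad X=O_1\operatorname{diag}(W^{-\top}\Lambda W^{-1},0)O_2^\top,$$
and take $A=H^{1/2}$ and $B=A^{-1}C$. Then $G(X)=O_1\operatorname{diag}(\lambda I,C_2)O_2^\top$. Since $W^{-\top}\Lambda W^{-1}\succ0$, condition (3) holds. So $X$ is the solution, and it has rank $p$. □

### 6.4. Proof of the upper bound in Theorem 4

*Proof.* Put $r=\operatorname{rank}X_\lambda$, $\delta=\lambda'-\lambda$ and $D=X_{\lambda'}-X_\lambda$. If $r=0$, both solutions vanish, so assume $r\ge1$. On the range of $A^\top$, the eigenvalues of $H$ lie in $[L/\kappa^2,L]$. The optimality conditions at $\lambda$ and $\lambda'$ give
$$\frac L{\kappa^2}\|D\|_F^2\le\langle G(X_\lambda)-G(X_{\lambda'}),D\rangle\le\delta\big(\|X_\lambda\|_*-\|X_{\lambda'}\|_*\big)\le\delta\sqrt r\,\|D\|_F.$$
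The last step holds because the nuclear norm has a subgradient of Frobenius norm $\sqrt r$ at $X_\lambda$. Hence $\|HD\|_F\le\kappa^2\delta\sqrt r$.

Let $X_{\lambda'}=U\Sigma V^\top$ have rank $p\ge1$, let $M=U^\top HU$, and define
$$N=U^\top HDV=U^\top G(X_\lambda)V-\lambda'I=M\Sigma-U^\top HX_\lambda V.$$
The first expression gives $\sigma_{r+1}(N)\le\kappa^2\delta$. The second gives $y^\top Ny\le-\delta\|y\|^2$ for all $y$. Set $\alpha=\kappa^4\delta$. On a subspace of codimension at most $r$ we then have
$$\|(\alpha I+N)y\|^2\le(\alpha^2-2\alpha\delta+\kappa^4\delta^2)\|y\|^2=\alpha^2(1-\kappa^{-4})\|y\|^2.$$
By the third expression, $N-M\Sigma$ has rank at most $r$. So $K=I+M\Sigma/\alpha$ satisfies $\sigma_{2r+1}(K)\le\sqrt{1-\kappa^{-4}}$.

As in the proof of Theorem 1, Lemma 2 applies to $K$. Together with (6) it yields
$$p\le2r\left\lceil\frac{2\mu(\kappa^{-2})^2}{\pi^2}\right\rceil\le2r\left\lceil\frac8{\pi^2}\log^2(2\kappa)\right\rceil\le 2r\lceil\log^2(2\kappa)\rceil.\qquad\square$$

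### 6.5. Proof of the lower bound in Theorem 4

*Proof.* Tensoring with $I_r$ again reduces the claim to $r=1$. Put $p=s^2$ and $\beta=e^{-6s}$, and index coordinates by $0,\dots,p$. Define
$$\delta_0=(2400e^{7s})^2,\quad\zeta_0=2,\qquad\delta_j=e^{2j/s},\quad\zeta_j=\frac1{2s}\quad(1\le j\le p),$$
and let
$$\Delta=\operatorname{diag}(\delta_i),\qquad\Gamma_{ij}=\frac{2\zeta_i\zeta_j\sqrt{\delta_i\delta_j}}{\delta_i+\delta_j}.$$

**Bounds on $\Gamma$.** We have $\Gamma_{00}=4$. The rest of column $0$ has norm at most $2e^s/\sqrt{\delta_0}=\beta/1200=:\eta$.

The block $\Gamma'$ on the indices $1,\dots,p$ has entries $\operatorname{sech}((i-j)/s)/(4s^2)$ and trace $1/4$. The Fourier formula $\operatorname{sech}x=\frac12\int_{\mathbb R}\operatorname{sech}(\pi\omega/2)e^{\mathrm i\omega x}d\omega$ gives
$$y^\top\Gamma'y\ge\frac{\operatorname{sech}(\pi^2s/2)}{8s^2}\int_{-\pi s}^{\pi s}\Big|\sum_jy_je^{\mathrm i\omega j/s}\Big|^2d\omega\ge\frac\pi{4s}e^{-\pi^2s/2}\|y\|^2\ge\beta\|y\|^2.$$
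Consequently $\frac\beta2I\preceq\Gamma\preceq5I$.

**Two matrices whose squares differ by rank one.** Let $N=\Delta^{1/2}\Gamma\Delta^{1/2}$ and $z=\Delta\zeta$, so that $N\Delta+\Delta N=2zz^\top$. Put
$$\epsilon=\beta/100,\qquad M_\pm=N\pm\epsilon\Delta,\qquad v=M_+^{-1}z,\qquad O=M_+^{-1}M_-.$$
Then $M_+^2-M_-^2=4\epsilon zz^\top$, and hence
$$OO^\top=I-4\epsilon vv^\top.\tag{10}$$

**A rank one correction.** Let $Q=\Delta-N=\Delta^{1/2}(I-\Gamma)\Delta^{1/2}$. We show that $v^\top Qv<0$. We have
$$\Delta^{1/2}v=(\Gamma+\epsilon I)^{-1}\Delta^{1/2}\zeta,\qquad\Delta^{1/2}\zeta=2\sqrt{\delta_0}\,(e_0+f),\quad\|f\|\le\eta.$$
The vector $(4+\epsilon)(e_0+f)$ is within $6\eta$ of $(\Gamma+\epsilon I)e_0$. So $\Delta^{1/2}v$ is a positive multiple of a vector $y$ with $\|y-e_0\|\le12\eta/\beta=1/100$. Since $(I-\Gamma)_{00}=-3$ and $\|I-\Gamma\|\le4$, we get $y^\top(I-\Gamma)y<-2$. Thus $v^\top Qv<0$, and
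$$R:=\frac{Qvv^\top Q}{|v^\top Qv|}\quad\text{has rank one and satisfies}\quad0\preceq R\preceq9\Delta.$$

The matrix $Q$ is positive definite on the coordinates $1,\dots,p$, so it has $p$ positive eigenvalues and one negative eigenvalue. It is therefore positive definite on the $Q$-orthogonal complement of $v$. The form $Q+R$ agrees with $Q$ on that complement, and $(Q+R)v=0$. Hence $Q+R$ is positive semidefinite of rank $p$.

**The data.** Let $\lambda=1-\epsilon$ and $\lambda'=1+\epsilon$, and define
$$X=\frac{2\epsilon}{\lambda'}R,\qquad J=\frac{M_--X}{\lambda}.$$
Then $\frac\beta4\Delta\preceq(\frac\beta2-19\epsilon)\Delta\preceq\lambda J\preceq5\Delta$. Take $A=J^{-1/2}$ and $B=AM_-$. The condition number of $A$ is at most $(20\delta_0/\beta)^{1/2}\le e^{20s}$.

We have $X\succeq0$ and $G(X)=J^{-1}(M_--X)=\lambda I$. So $X_\lambda=X$, which has rank one.

Finally, $\lambda M_+-\lambda'M_-=2\epsilon Q$, so
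$$W:=M_+-\lambda'J=\frac{2\epsilon}\lambda(Q+R)$$
is positive semidefinite of rank $p$, and $Wv=0$. Let $X'=WO$. Then
$$G(X')=J^{-1}(M_+-W)O=\lambda'O.$$
By (10), $\|O\|\le1$, $X'X'^\top=W^2$ and $\langle O,X'\rangle=\operatorname{trace}W=\|X'\|_*$. Hence $X_{\lambda'}=X'$, which has rank $p=s^2$. □

### 6.6. Proof of Theorem 5 and Corollary 1

*Proof of Theorem 5.* By induction, the columns of $X_t$ and $Y_t$ lie in the range of $A^\top$. So each $X_t$ is subspace optimal, and Theorem 1 gives $\operatorname{rank}X_t\le rd$. The matrix
$$X_t+G(X_t)/L=(I-H/L)X_t+C/L$$
has at most $rd+r$ singular values above $\lambda/L$. Thus $\operatorname{rank}Y_t\le rd+r$, which gives the bound on $U_A$ and $V_A$.

On matrices with columns in the range of $A^\top$, the loss is $L$-smooth and $h$-strongly convex with $h=L/\kappa^2$. Since $Y_t$ minimizes the quadratic upper model of the loss at $X_t$ plus the penalty, every such matrix $Z$ satisfies
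$$F(X_{t+1})\le F(Y_t)\le F(Z)+\tfrac{L-h}2\|Z-X_t\|_F^2.$$
Take $Z=X_t+a(X_\lambda-X_t)$ with $a=h/L$. Strong convexity gives
$$F(Z)\le(1-a)F(X_t)+aF(X_\lambda)-\tfrac h2a(1-a)\|X_\lambda-X_t\|_F^2.$$
The quadratic terms cancel because $(L-h)a=h(1-a)$, and the rate follows. □

*Proof of Corollary 1.* Let $X=PQ^\top$ and $G=G(X)$. Stationarity gives $GQ=\lambda P$ and $G^\top P=\lambda Q$, so $P^\top P=Q^\top Q$. We can therefore write $P=U\Sigma^{1/2}O^\top$ and $Q=V\Sigma^{1/2}O^\top$, where $X=U\Sigma V^\top$ is a reduced SVD and $O^\top O=I$. It follows that $GV=\lambda U$, so $X$ is subspace optimal.

By Theorems 1 and 3, $\operatorname{rank}X<k$. Hence there is a unit vector $z$ with $Pz=0$ and $Qz=0$. For unit vectors $u,v$, moving to $(P+\tau uz^\top,Q+\tau vz^\top)$ changes the objective by
$$\tau^2(\lambda-u^\top Gv)+O(\tau^4).$$
Second-order stationarity gives $\|G\|\le\lambda$. Since also $\langle G,X\rangle=\lambda\|X\|_*$, we conclude that $X=X_\lambda$. □
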